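# Weak subgradients, directional derivatives and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the Banach spaces in which the directional derivative of a nonconvex function is represented by its weak subgradients. The cone of feasible directions is assumed closed. The derivative is assumed to minorize the increments of the function and to be lower semicontinuous and bounded below on unit directions. For all such problems, the derivative is the supremum of the weak subgradients if and only if every unit vector is a denting point. It is their maximum in at least one nonzero direction if and only if the space has the Radon–Nikodým property, and in a dense set of directions if and only if both conditions hold. All statements concern the given norm. We also prove versions for the weak topology and an optimality condition.

**Key words:** Weak subdifferential, denting point, Radon–Nikodým property, nonconvex optimization

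## 1. Introduction

The directional derivative of a continuous convex function is the maximum of its subgradients. To treat nonconvex functions, Azimov and Gasimov [1] replaced linear minorants by functions $\langle x^*,\cdot\rangle+\alpha\|\cdot\|$, called weak subgradients. Kasimbeyli and Mammadov [11, 12] represented directional derivatives and radial epiderivatives in Euclidean space as suprema of weak subgradients; see [5] for constructions in $\mathbb R^n$. Hassani, Mammadov and Jamshidi [9, Theorem 3.2] stated the supremum formula for reflexive strictly convex spaces. Representations by cones with moving vertices are available in every normed space [6]. Here the vertex is fixed, and the geometry of the space matters.

In this paper we replace the hypotheses of [9, Theorem 3.2] on the space by a necessary and sufficient condition, and we determine when the supremum can be strengthened to a maximum. For the problems described in Assumption 1 below, Theorem 4.5 gives the following.

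- The supremum formula always holds exactly when all unit vectors are denting points.
- The maximum formula always holds in some nonzero direction exactly when the space has the Radon–Nikodým property (RNP).
- The maximum formula always holds in a dense set of directions exactly when both conditions are met.

The same statements hold when semicontinuity, denting and density refer to the weak topology. The theorem of [9] does not specify the topology. It follows from our results if semicontinuity is understood weakly, and it is false for norm semicontinuity (Example 3.5).

The main work is to prove that the RNP is necessary for every fixed norm. Huff and Morris [10] showed that a space without the RNP contains a closed bounded set on which no nonzero functional attains its supremum. García-Lirola and Raja [7, Proposition 3.1] constructed nondentable Lipschitz functions on such spaces. Our problem lives on the unit sphere, where every point is a support point and may also be a denting point. We therefore combine their technique of separated convex combinations with a control of the norm, and repeat it at infinitely many scales. Sufficiency of the RNP comes from Stegall's variational principle [15].

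Section 2 collects the definitions and the known results that we use. Section 3 contains the representation theorems. In Section 4 we treat spaces without the RNP and prove the characterization. Section 5 gives an optimality condition.

## 2. Notations

Throughout, $\mathbf X\ne\{0\}$ is a real Banach space with unit sphere $\mathbf U$ and closed unit ball $\mathbf B$. The dual sphere is $\mathbf U^*$ and the bidual ball is $\mathbf B^{**}$. The letter $\tau$ denotes either the norm topology or the weak topology. For $\bar x\in\Omega\subset\mathbf X$ with $\Omega\neq\{\bar x\}$, put
$$\mathbf K=\operatorname{cone}(\Omega-\bar x)=\{\lambda(x-\bar x):\lambda\ge0,\ x\in\Omega\},\qquad \mathbf M=\mathbf K\cap\mathbf U .$$
We identify a pair $(x^*,\alpha)\in\mathbf X^*\times\mathbb R$ with the function $\ell(x)=\langle x^*,x\rangle+\alpha\|x\|$. A *slice* of a set $A$ is a nonempty set of the form $\{x\in A:\langle y^*,x\rangle>t\}$.

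**Definition 2.1** *A point $h\in\mathbf U$ is $\tau$-denting if every $\tau$-neighborhood of $h$ contains a slice of $\mathbf B$ that contains $h$.*

For the norm topology these are the usual denting points [13]. Every denting point is weakly denting. The next fact follows from Choquet's lemma and Goldstine's theorem.

**Proposition 2.2** [8] *A point $h\in\mathbf U$ is weakly denting if and only if it is an extreme point of $\mathbf B^{**}$.*

A Banach space has the RNP if and only if each of its nonempty closed bounded convex subsets has slices of arbitrarily small diameter [4]. Reflexive spaces and $\ell_1$ have the RNP, while $c_0$ does not. If $\mathbf X$ fails the RNP, so does every closed subspace of finite codimension.

**Proposition 2.3** ([15]; [14, Theorem 5.15]) *Let $\mathbf X$ have the RNP, let $A\subset\mathbf X$ be nonempty, closed and bounded, and let $u:A\to\mathbb R$ be lower semicontinuous and bounded below. For each $\epsilon>0$ there is $z^*\in\mathbf X^*$ with $\|z^*\|_*<\epsilon$ such that $u-z^*$ attains its minimum on $A$.*

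This principle is often stated for convex sets. To obtain the form above, take $R$ large and apply it on a ball containing $A$ to the function equal to $\min\{u,R\}$ on $A$ and to $R$ elsewhere.

## 3. Directional derivatives and denting points

Let $f:\Omega\to\mathbb R$.

**Definition 3.1** [1, 9] *The weak subdifferential $\partial^w_\Omega f(\bar x)$ consists of the pairs $\ell=(x^*,\alpha)$ such that $f(x)-f(\bar x)\ge\ell(x-\bar x)$ for all $x\in\Omega$.*

For $h\in\mathbf M$ define
$$g(h)=\inf\Big\{\frac{f(\bar x+th)-f(\bar x)}t:\ t>0,\ \bar x+th\in\Omega\Big\}.$$
Then
$$(x^*,\alpha)\in\partial^w_\Omega f(\bar x)\iff x^*+\alpha\le g\ \text{ on }\mathbf M. \tag{3.1}$$
In particular, $\partial^w_\Omega f(\bar x)\neq\emptyset$ if and only if $g$ is bounded below. A similar reduction to the sphere underlies the Capra conjugacy of Chancelier and De Lara [2].

**Assumption 1.** *The cone $\mathbf K$ is norm closed. For each $h\in\mathbf K$, we have $\bar x+th\in\Omega$ for small $t>0$, and the limit*
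$$f'(\bar x;h)=\lim_{t\downarrow0}\frac{f(\bar x+th)-f(\bar x)}t$$
*exists in $\mathbb R$. The restriction of $f'(\bar x;\cdot)$ to $\mathbf M$ is $\tau$-lower semicontinuous and bounded below, and*
$$f(x)-f(\bar x)\ge f'(\bar x;x-\bar x),\qquad\forall x\in\Omega. \tag{3.2}$$

We then call the triple $(\Omega,\bar x,f)$ *$\tau$-admissible*. In this case $g=f'(\bar x;\cdot)$ on $\mathbf M$. Apart from requiring semicontinuity only on $\mathbf M$, these are the conditions imposed on the triple in [9] for the formula
$$f'(\bar x;h)=\sup\{\langle x^*,h\rangle+\alpha\|h\|:\ (x^*,\alpha)\in\partial^w_\Omega f(\bar x)\}. \tag{3.3}$$
If (3.3) holds on $\mathbf K$, then (3.2), the lower bound and weak lower semicontinuity on $\mathbf M$ all follow. So none of these three conditions can be relaxed.

**Definition 3.2** *A direction $h\in\mathbf M$ is exact if $\ell(h)=f'(\bar x;h)$ for some $\ell\in\partial^w_\Omega f(\bar x)$.*

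For an admissible triple, this says that (3.3) holds at $h$ with a maximum. By (3.1), it is equivalent to $h$ minimizing $g-x^*$ over $\mathbf M$ for some $x^*\in\mathbf X^*$.

Some authors require $\alpha\le0$ in Definition 3.1. This changes neither (3.3) nor exactness. Indeed, if $\alpha>0$ and $h^*\in\mathbf U^*$ norms $h$, then $(x^*+\alpha h^*,0)$ is a weak subgradient with the same value at $h$.

**Lemma 3.3** *Let $h$ be $\tau$-denting, let $W$ be a $\tau$-neighborhood of $h$, and let $R,\epsilon>0$. There is a continuous affine function $a$ such that $a\le0$ on $\mathbf B$, $a\le-R$ on $\mathbf B\setminus W$, and $a(h)>-\epsilon$.*

**Proof:** If $\mathbf B\subset W$, take $a=0$. Otherwise choose $y^*$ and $t$ with $h\in\{x\in\mathbf B:\langle y^*,x\rangle>t\}\subset W$. Put
$$P=\{z\in\mathbf B^{**}:\langle y^*,z\rangle\le t\},\qquad Q=\operatorname{co}\big((\mathbf B^{**}\times\{0\})\cup(P\times\{-R\})\big).$$
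Then $\mathbf B\setminus W\subset P$, and $Q$ is convex and weak\* compact. By Proposition 2.2, $h$ is extreme in $\mathbf B^{**}$. Since $h\notin P$, the only point of $Q$ with first coordinate $h$ is $(h,0)$.

Separating $(h,-\epsilon)$ from $Q$, we obtain $z^*\in\mathbf X^*$ and $\mu,c\in\mathbb R$ such that
$$\langle z^*,h\rangle-\mu\epsilon<c\le\langle z^*,z\rangle+\mu r,\qquad\forall(z,r)\in Q.$$
The choice $(z,r)=(h,0)$ gives $\mu>0$. Take $a=(c-z^*)/\mu$. □

The first part of the next theorem needs neither directional differentiability nor closedness of $\mathbf K$.

**Theorem 3.4** *(i) Let $g$ be bounded below and let $h\in\mathbf M$ be $\tau$-denting. Then*
$$\sup\{\ell(h):\ell\in\partial^w_\Omega f(\bar x)\}=\sup_W\ \inf_{W\cap\mathbf M}g, \tag{3.4}$$
*where $W$ runs over the $\tau$-neighborhoods of $h$. In particular, (3.3) holds at $h$ if the triple is $\tau$-admissible.*

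*(ii) Suppose that $h\in\mathbf U$ is not $\tau$-denting. There are a $\tau$-open set $W\ni h$ and a concave, Lipschitz, $\tau$-continuous, positively homogeneous function $f$ on $\mathbf X$ with the following property. For both $\Omega=\mathbf X$ and $\Omega=\operatorname{cone}(\{h\}\cup(\mathbf U\setminus W))$, the triple $(\Omega,0,f)$ is $\tau$-admissible and (3.3) fails at $h$.*

**Proof:** (i) The inequality $\le$ follows from (3.1), because $x^*+\alpha$ is $\tau$-continuous. Let $c$ be smaller than the right side of (3.4), and let $\epsilon>0$. Choose $W$ with $g\ge c$ on $W\cap\mathbf M$, and $R>0$ with $c-R\le\inf_{\mathbf M}g$. The function $a$ of Lemma 3.3 satisfies $c+a\le g$ on $\mathbf M$. By (3.1), $c+a$ determines a weak subgradient whose value at $h$ exceeds $c-\epsilon$.

(ii) Necessarily $\dim\mathbf X\ge2$. There is a $\tau$-continuous seminorm $q$ such that $W=\{x:q(x-h)<1\}$ contains no slice of $\mathbf B$ containing $h$. By separation, $h\in\overline{\operatorname{co}}(\mathbf B\setminus W)$.

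Since $W$ is open and convex, through each $x\in\mathbf B\setminus W$ there passes a hyperplane, and hence a line, that misses $W$. This line meets $\mathbf B$ in a segment with endpoints in $\mathbf U\setminus W$. Therefore $h\in\overline{\operatorname{co}}(\mathbf U\setminus W)$.

Take $h^*\in\mathbf U^*$ with $\langle h^*,h\rangle=1$ and put $f(x)=-q(x-\langle h^*,x\rangle h)$. Then $f'(0;\cdot)=f$, and both triples are $\tau$-admissible. For either $\Omega$, every weak subgradient satisfies
$$\langle x^*,x\rangle+\alpha\le f(x)\le-1+(1-\langle h^*,x\rangle)q(h),\qquad\forall x\in\mathbf U\setminus W.$$
The two outer expressions are continuous and affine in $x$, so the inequality between them holds at $h$. Hence $\langle x^*,h\rangle+\alpha\le-1$, whereas $f'(0;h)=0$. □

In a reflexive strictly convex space every unit vector is weakly denting, by Proposition 2.2. On bounded subsets of a reflexive space, weak lower semicontinuity agrees with its sequential version. Thus part (i) contains the formula of [9, Theorem 3.2] when semicontinuity is understood along weakly convergent sequences, which is how it is used in the proof there. Norm semicontinuity does not suffice.

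**Example 3.5** Let $|\cdot|$ be the usual norm of $\ell_2$ and $(e_n)$ its basis. Give $\mathbb R\times\ell_2$ the equivalent strictly convex norm defined by
$$\|(t,y)\|^2=\max\{t^2,|y|^2\}+t^2+\sum_n2^{-n}y_n^2 .$$
Take $\Omega=\mathbf X$, $\bar x=0$ and $f(t,y)=-|y|$. For $h=(t,y)$ with $|y|<|t|$, put $h_n=(t,\,y+\sqrt{t^2-|y|^2}\,e_n)$. Then $h_n\to h$ weakly, $\|h_n\|\to\|h\|$ and $f(h_n)\to-|t|$. Every weak subgradient therefore satisfies $\ell(h)\le-|t|<f'(0;h)$. So (3.3) fails on a nonempty open set of directions.

We now turn from the supremum to the maximum.

**Theorem 3.6** *Let $\mathbf X$ have the RNP, let $(\Omega,\bar x,f)$ be $\tau$-admissible, and let $h\in\mathbf M$ be $\tau$-denting. For every $\tau$-neighborhood $W$ of $h$ and every $\epsilon>0$, there is an exact direction $h'\in W$ with $|f'(\bar x;h')-f'(\bar x;h)|<3\epsilon$.*

**Proof:** Shrink $W$ so that $g>g(h)-\epsilon$ on $W\cap\mathbf M$. Apply Lemma 3.3 with $R=g(h)-\inf_{\mathbf M}g+4\epsilon$, and put $b=g(h)-\epsilon+a$. Then $(g-b)(h)<2\epsilon$, and $g-b\ge5\epsilon$ on $\mathbf M\setminus W$.

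By Proposition 2.3, there is $z^*$ with $\|z^*\|_*<\epsilon$ such that $g-b-z^*$ attains its minimum on $\mathbf M$ at some $h'$. Since $b$ is affine, $h'$ is exact. Moreover $(g-b)(h')<4\epsilon$. Hence $h'\in W$ and $g(h)-\epsilon<g(h')<g(h)+3\epsilon$. □

Exactness cannot be expected in every direction when $\dim\mathbf X\ge2$. If $\varphi\in\mathbf U^*$ vanishes at $h\in\mathbf U$, then $h$ is not exact for $f(x)=-(\|x\|\,|\langle\varphi,x\rangle|)^{1/2}$ with $\Omega=\mathbf X$ and $\bar x=0$.

## 4. Exact directions and the Radon–Nikodým property

In this section we show that, without the RNP, there may be no exact direction at all. The following lemma produces separated convex combinations along which the norm is almost affine. Its first step is due to Huff and Morris [10]. The use of a slice on which a convex function is almost maximal also appears in [7].

**Lemma 4.1** *Let $Y$ be a closed subspace of $\mathbf X$ without the RNP. There is $\kappa\in(0,1)$ with the following property. For every $c\in\mathbf X$, $r>0$ and positive sequence $(\theta_n)_{n\ge1}$, there are nonempty finite sets $F_n\subset c+r(\mathbf B\cap Y)$ such that $\operatorname{dist}(F_n,F_m)\ge\kappa r$ for $n\ne m$, and each $x\in F_n$ satisfies*
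$$\Big\|x-\sum_i\lambda_iy_i\Big\|+\Big|\,\|x\|-\sum_i\lambda_i\|y_i\|\,\Big|<\theta_n \tag{4.1}$$
*for some convex combination of points $y_i\in F_{n+1}$.*

**Proof:** Choose $\kappa\in(0,1)$ and a nonempty closed convex set $C_0\subset\mathbf B\cap Y$ all of whose slices have diameter greater than $3\kappa$. Put $C=c+rC_0$ and $\delta=\kappa r$.

First we show that no slice of $C$ is covered by finitely many closed balls of radius $\delta$. Let $\overline{\operatorname{co}}A=C$ and let $E$ be such a ball. Suppose that $E$ contains a slice $T=\{x\in A:\langle y^*,x\rangle>\mu-t\}$, where $\mu=\sup_Cy^*$ and $t>0$. Let $0<\epsilon<1$. A convex combination of points of $A$ at which $y^*>\mu-\epsilon t$ gives weight less than $\epsilon$ to $A\setminus T$, so it lies within $\epsilon\operatorname{diam}C$ of $E$. Hence $C$ has a slice of diameter at most $2\delta+2\epsilon\operatorname{diam}C$, which is impossible for small $\epsilon$. Thus $A\setminus E$ meets every slice of $A$, and $\overline{\operatorname{co}}(A\setminus E)=C$. Removing the balls one at a time proves the assertion.

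For $\theta>0$, let $D_\theta$ be the set of $x\in C$ for which there is a continuous affine function $b$ with
$$\|\cdot\|\le b\ \text{ on }C,\qquad b(x)<\|x\|+\theta. \tag{4.2}$$
Fix $\theta'>0$ and a finite set $F$, and put $D=D_{\theta'}\setminus(F+\delta\mathbf B)$. We claim that $D\neq\emptyset$ and
$$\sup_D\ell=\sup_C\ell\qquad\text{for all }\ell=(x^*,\alpha)\text{ with }\alpha\ge0. \tag{4.3}$$
Suppose that $\alpha=1$. Let $\mu=\sup_C\ell$ and $0<\epsilon<\theta'$. Choose $x_0\in C$ with $\ell(x_0)>\mu-\epsilon$, and $y^*\in\mathbf U^*$ with $\langle y^*,x_0\rangle=\|x_0\|$. The slice $\{x\in C:\langle x^*+y^*,x\rangle>\mu-\epsilon\}$ contains a point $y\notin F+\delta\mathbf B$. Then $\ell(y)>\mu-\epsilon$, and the function $b=\mu-x^*$ shows that $y\in D$. This proves (4.3) for $\alpha=1$. The case $\alpha>0$ follows by scaling. The case $\alpha=0$ follows by a limit, since $C$ is bounded.

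Now let $x\in D_\theta$, take $b$ as in (4.2), and put $\theta_0=b(x)-\|x\|<\theta$. For every $\ell=(x^*,\alpha)$ we have
$$\sup_D\ell\ge\ell(x)-|\alpha|\theta_0 .$$
For $\alpha\ge0$ this follows from (4.3). For $\alpha<0$, use $\ell\ge x^*+\alpha b$ on $C$ and apply (4.3) to the linear part of $x^*+\alpha b$. By the Hahn–Banach theorem in $\mathbf X\oplus_1\mathbb R$, the distance from $(x,\|x\|)$ to $\operatorname{co}\{(y,\|y\|):y\in D\}$ is at most $\theta_0<\theta$.

Let $F_1$ consist of one point of $D_{\theta_1}$. Given $F_n\subset D_{\theta_n}$, apply the last paragraph to each of its points, with $\theta=\theta_n$, $\theta'=\theta_{n+1}$ and $F=F_1\cup\dots\cup F_n$. Let $F_{n+1}$ consist of the finitely many points of $D$ used in the resulting combinations. □

**Theorem 4.2** *Let $\mathbf X$ fail the RNP. There are a closed cone $\Omega\ne\{0\}$ and a positively homogeneous, Lipschitz, weakly continuous function $f:\Omega\to\mathbb R$ with no exact direction at $\bar x=0$. Moreover, $f\ge\psi\ge\frac12\|\cdot\|$ on $\Omega$ for some $\psi\in\mathbf U^*$.*

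**Proof:** Choose $p,e\in\mathbf U$ and $\psi,\varphi\in\mathbf U^*$ with $\langle\psi,p\rangle=\langle\varphi,e\rangle=1$ and $\langle\psi,e\rangle=0$. Let $\kappa$ be given by Lemma 4.1 for $Y=\ker\psi\cap\ker\varphi$.

For each finite sequence $s$ of positive integers we define a point $c_s$ with $\langle\psi,c_s\rangle=1$ and numbers $r_s,v_s>0$. We write
$$H_s=\{x:\langle\psi,x\rangle=1,\ \|x-c_s\|\le r_s\},\qquad I_s=[v_s,v_s+r_s].$$
Start with $c_\emptyset=p$ and $r_\emptyset=v_\emptyset=1$. If $s$ has length $k-1$, apply Lemma 4.1 with center $c_s$, radius $r_s/2$ and
$$\theta_n=\frac{\kappa\,2^{-n}r_s}{32k}.$$
List $\bigcup_nF_n$ without repetition as $a_1,a_2,\dots$, where $a_j\in F_{n(j)}$. Choose a strictly decreasing sequence $t_j\in(0,\theta_{n(j)}]$. Then choose $r_{sj}\in(0,t_j]$ so that the intervals $[t_j-2r_{sj},t_j+2r_{sj}]$ are pairwise disjoint. Set
$$c_{sj}=a_j+t_je,\qquad v_{sj}=v_s+2^{-n(j)}r_s .$$
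Since $\theta_n\le\kappa r_s/64$, we have
$$H_{sj}\subset H_s\cap(a_j+2\theta_{n(j)}\mathbf B),\qquad I_{sj}\subset I_s,\qquad r_{sj}\le r_s/64. \tag{4.4}$$
For $x\in H_{si}$ and $y\in H_{sj}$ with $i\ne j$, the construction gives
$$|\langle\varphi,x-y\rangle|\ge r_{si}+r_{sj},\qquad\text{and}\qquad\|x-y\|\ge\kappa r_s/4\ \text{ if }n(i)\ne n(j). \tag{4.5}$$

Put $N=\bigcap_k\bigcup_{|s|=k}H_s$. By (4.5), the finiteness of each $F_n$ and induction, the sets $H_s$ of a given level are pairwise disjoint and form a locally finite family. Hence $N$ is closed. By completeness, $N$ meets every $H_s$. For $x\in N$, let $u(x)\in[1,2]$ be the unique common point of the intervals $I_s$ with $x\in H_s$.

We check that $u$ is Lipschitz and weakly continuous. Distinct points $x,y\in N$ lie in $H_{si}$ and $H_{sj}$ for some $s$ and $i\ne j$. If $n(i)\ne n(j)$, then $|u(x)-u(y)|\le r_s$. If $n(i)=n(j)$, then $|u(x)-u(y)|\le\max\{r_{si},r_{sj}\}$. By (4.5), $u$ is $4/\kappa$-Lipschitz. Also
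$$N\cap H_{sj}=\{x\in N\cap H_s:|\langle\varphi,x-c_{sj}\rangle|<2r_{sj}\},$$
so by induction every $N\cap H_s$ is relatively weakly open in $N$. The oscillation of $u$ on this set is at most $r_s$. Thus $u$ is weakly continuous.

Next we show that $u-\ell$ has no minimum on $N$ for any $\ell=(x^*,\alpha)$. Take a positive integer $k\ge\|x^*\|_*+|\alpha|$ and a point $x\in N$. Then $x\in H_{sj}$ for some $s$ of length $k-1$ and some $j$. Put $n=n(j)$. By (4.1), some $a_i\in F_{n+1}$ satisfies $\ell(a_i)\ge\ell(a_j)-k\theta_n$. Take $y\in N\cap H_{si}$. Since $\ell$ is $k$-Lipschitz, (4.4) gives $\ell(y)\ge\ell(x)-4k\theta_n$. Since $u(x)\in I_{sj}$ and $u(y)\in I_{si}$, we have $u(y)\le u(x)-2^{-n-1}r_s+\theta_n$. Therefore
$$(u-\ell)(y)-(u-\ell)(x)\le-2^{-n-1}r_s+5k\theta_n<0. \tag{4.6}$$

Finally, let $\Omega=\operatorname{cone}(N)$, and put $f(\lambda x)=\lambda u(x)$ for $x\in N$ and $\lambda\ge0$. On $N$ we have $\psi=1$ and $\|\cdot\|\le2$. Hence $\Omega$ is closed and $\frac12\|\cdot\|\le\psi\le f\le2\psi$ on $\Omega$. These bounds give weak continuity at $0$. At other points it follows from $f(z)=\langle\psi,z\rangle\,u(z/\langle\psi,z\rangle)$.

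For $z=\lambda x$ and $z'=\lambda'x'$ we have $|\lambda-\lambda'|\le\|z-z'\|$ and $\lambda\|x-x'\|\le3\|z-z'\|$, so $f$ is Lipschitz. As $f'(0;\cdot)=f$, an exact direction would give an $\ell$ with $u-\ell\ge0$ on $N$ and equality at some point. This contradicts (4.6). □

Exact directions can also be absent in unconstrained problems, with any prescribed modulus of continuity weaker than the Lipschitz one.

**Theorem 4.3** *Let $\mathbf X$ fail the RNP. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a continuous positively homogeneous function $f:\mathbf X\to\mathbb R$ such that*
$$|f(x)-f(y)|\le\omega(\|x-y\|),\qquad\forall x,y\in\mathbf U,$$
*and no function $f-x^*$, $x^*\in\mathbf X^*$, has a local minimum on $\mathbf U$. In particular, $(\mathbf X,0,f)$ is norm-admissible and has no exact direction.*

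**Proof:** *Step 1.* Let $V\subset\mathbf U$ be nonempty and relatively open, and let $\theta_n>0$. We find nonempty finite sets $G_n\subset V$ such that
$$\inf_{n\ne m}\operatorname{dist}(G_n,G_m)>0,\qquad\operatorname{dist}(x,\operatorname{co}G_{n+1})<\theta_n\quad\forall x\in G_n. \tag{4.7}$$
Take $p\in V$ and $\psi\in\mathbf U^*$ with $\langle\psi,p\rangle=1$. Put $Y=\ker\psi$ and write $\hat x=x/\|x\|$. Choose $r\in(0,1]$ so that $\hat x\in V$ for all $x\in p+r(\mathbf B\cap Y)$. Apply Lemma 4.1 with $c=p$, and set $G_n=\{\hat x:x\in F_n\}$.

On $p+r(\mathbf B\cap Y)$ we have $1\le\|x\|\le2$ and $\langle\psi,\hat x\rangle=1/\|x\|$. Hence $|\|x\|-\|y\||\le4\|\hat x-\hat y\|$ and $\|x-y\|\le6\|\hat x-\hat y\|$, which proves the separation. In (4.1), put $\bar y=\sum\lambda_iy_i$ and $\mu=\sum\lambda_i\|y_i\|\ge1$. Then $\bar y/\mu\in\operatorname{co}G_{n+1}$ and
$$\|\hat x-\bar y/\mu\|\le\big(|\mu-\|x\||+\|x-\bar y\|\big)/\mu<\theta_n .$$

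*Step 2.* From now on, Lipschitz constants refer to the metric $d(x,y)=\omega(\|x-y\|)$ on $\mathbf U$. For a bounded function $u$ on $\mathbf U$ and an integer $k\ge1$, define
$$E_ku(x)=\inf\Big\{\sum_i\lambda_iu(y_i)+k\Big\|x-\sum_i\lambda_iy_i\Big\|\Big\},$$
where the infimum is over finite convex combinations of points $y_i\in\mathbf U$ with $\|y_i-x\|<1/k$. The operator $E_k$ is monotone. The function $E_ku$ is upper semicontinuous, because a combination allowed at $x$ is allowed near $x$.

We claim the following. *If $0\le L<L'$, $u$ is $L$-Lipschitz, and $b:\mathbf U\to\mathbb R$ is upper semicontinuous with $b<u$, then there is an $L'$-Lipschitz function $u'$ with $b<u'\le u$ and $E_ku'<u'$ everywhere.*

Put $\gamma=(L'-L)/2$. Choose $\rho\in(0,1/k)$ such that $L'\omega(t)\ge2kt$ on $[0,\rho]$, and put $\epsilon_0=\gamma\omega(\rho)$. The function
$$\epsilon(x)=\inf_{y\in\mathbf U}\big\{\min\{u(y)-b(y),\epsilon_0\}+\gamma d(x,y)\big\}$$
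is $\gamma$-Lipschitz. It is positive, since $u-b$ is positive and lower semicontinuous. Thus $q=u-\epsilon/2$ is $(L'-\gamma)$-Lipschitz, and $b<q<u\le q+\epsilon_0/2$.

By paracompactness, $\mathbf U$ has a locally finite cover by nonempty open sets $V_i$ of norm diameter less than $1/k$ such that
$$\eta_i:=\inf_{V_i}u-\sup_{V_i}q-L'\operatorname{diam}_dV_i>0 .$$
Take sets $G_{i,n}\subset V_i$ as in (4.7), with $\theta_n=2^{-n-1}\eta_i/k$. Define
$$w_{i,n}=\sup_{V_i}q+2^{-n}\eta_i,\qquad u'(x)=\inf_{i,\ n,\ a\in G_{i,n}}\{w_{i,n}+L'd(x,a)\}.$$
Every term in this infimum satisfies
$$w_{i,n}+L'd(x,a)\ge q(x)+\gamma d(x,a), \tag{4.8}$$
and the terms with $x\in V_i$ are at most $u(x)$. Hence $u'$ is $L'$-Lipschitz and $b<q\le u'\le u$. Also $u'\le w_{i,n}$ on $G_{i,n}$.

Fix $x\in\mathbf U$. If the infimum defining $u'(x)$ is attained at a triple $(i,n,a)$ with $a=x$, then (4.7) gives
$$E_ku'(x)<w_{i,n+1}+2^{-n-1}\eta_i=w_{i,n}=u'(x).$$
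Suppose that it is not. By local finiteness and (4.7), some neighborhood of $x$ contains $a$ for only finitely many triples $(i,n,a)$. So there are $t_0>0$ and a minimizing sequence of triples with $\|x-a\|\ge t_0$. Its terms are eventually at most $u'(x)+\epsilon_0/2\le q(x)+\epsilon_0$, and then (4.8) gives $\|x-a\|\le\rho$. For these triples,
$$E_ku'(x)\le w_{i,n}+k\|x-a\|\le w_{i,n}+L'd(x,a)-kt_0 .$$
In the limit, $E_ku'(x)\le u'(x)-kt_0$. The claim is proved.

*Step 3.* Put $u_0=0$, $b_0=-1$ and $L_k=1-2^{-k}$. For $k\ge1$, apply the claim to $u_{k-1}$ and $b_{k-1}$, with $L=L_{k-1}$ and $L'=L_k$, to obtain $u_k$. Set
$$b_k=\max\{b_{k-1},\ (u_k+E_ku_k)/2\}.$$
Then $b_k$ is upper semicontinuous and $E_ku_k<b_k<u_k$, so the induction continues. The sequence $(b_k)$ increases and $(u_k)$ decreases. Hence $g=\lim u_k$ is $1$-Lipschitz and $b_k\le g\le u_k$. Consequently
$$E_kg\le E_ku_k<b_k\le g,\qquad\forall k .$$

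Let $x\in\mathbf U$, $x^*\in\mathbf X^*$ and $k\ge\|x^*\|_*$. A combination witnessing $E_kg(x)<g(x)$ satisfies $\sum\lambda_i(g-x^*)(y_i)<(g-x^*)(x)$. So $g-x^*$ takes a smaller value within distance $1/k$ of $x$. As $k$ can be arbitrarily large, $x$ is not a local minimizer. Take $f(x)=\|x\|g(x/\|x\|)$ and $f(0)=0$. □

The condition on $\omega$ cannot be dropped.

**Example 4.4** Let $\mathbf X=\mathbb R\oplus_1c_0$, $h=(1,0)$ and $\langle h^*,(t,y)\rangle=t$. On $\mathbf U$ we have $\|x-h\|\le2(1-\langle h^*,x\rangle)$. If $g$ is $L$-Lipschitz on $\mathbf U$ for the norm, then $h$ minimizes $g-2Lh^*$, although $\mathbf X$ fails the RNP.

We can now prove the main result.

**Theorem 4.5** *Let $\mathbf X$ be a Banach space with a given norm, and let $\tau$ be its norm topology or its weak topology.*

*(a) Formula (3.3) holds on $\mathbf K$ for every $\tau$-admissible triple if and only if every unit vector is $\tau$-denting.*

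*(b) Every $\tau$-admissible triple has an exact direction if and only if $\mathbf X$ has the RNP.*

*(c) The exact directions are $\tau$-dense in $\mathbf M$ for every $\tau$-admissible triple if and only if $\mathbf X$ has the RNP and every unit vector is $\tau$-denting.*

**Proof:** Part (a) follows from Theorem 3.4 and positive homogeneity.

In (b), sufficiency is Proposition 2.3 applied to $g$ on $\mathbf M$. Necessity is Theorem 4.2, whose triple is admissible for both topologies.

In (c), sufficiency is Theorem 3.6, and the RNP is necessary by (b). If $h\in\mathbf U$ is not $\tau$-denting, consider the second triple of Theorem 3.4(ii). There $h$ is $\tau$-isolated in $\mathbf M$ and is not exact, so density fails. □

Every separable Banach space has an equivalent locally uniformly rotund norm, and all unit vectors of such a norm are denting [3]. With such a norm, the nonreflexive space $\ell_1$ satisfies the conditions in (c). In $c_0$ with such a norm, (3.3) holds for every admissible triple, yet for the function of Theorem 4.3 the supremum is attained in no nonzero direction.

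## 5. Exact weak subgradients and optimality condition

Following [9], put $\sigma_\Omega(x^*;\bar x)=\sup_{\mathbf M}x^*$. We call $(z^*,\alpha)\in\partial^w_\Omega f(\bar x)$ a *nontrivial multiplier* if $0\le\alpha<\|z^*\|_*$ and
$$\langle z^*,x-\bar x\rangle+\alpha\|x-\bar x\|\ge0,\qquad\forall x\in\Omega .$$
Such a pair certifies that $\bar x$ minimizes $f$ over $\Omega$. Theorems 4.4 and 4.5 of [9] produce one in reflexive spaces, under hypotheses that imply those of part (i) below. Reflexivity is not needed for this. The geometry of the space decides whether the multiplier can be made to touch the derivative.

**Theorem 5.1** *Consider triples $(\Omega,\bar x,f)$ such that $\inf_{\mathbf M}g>0$ and $\sigma_\Omega(x^*;\bar x)<1$ for some $x^*\in\mathbf U^*$.*

*(i) Every such triple has a nontrivial multiplier.*

*(ii) The space $\mathbf X$ has the RNP if and only if every such $\tau$-admissible triple has a nontrivial multiplier $\ell$ with $\ell(h)=f'(\bar x;h)$ for some $h\in\mathbf M$.*

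**Proof:** (i) Write $\sigma=\sigma_\Omega(x^*;\bar x)$, choose $\beta\in(\max\{\sigma,0\},1)$, and put $\ell_0=(-x^*,\beta)$. On $\mathbf M$ we have $\beta-\sigma\le\ell_0\le2$. Hence $t=\inf_{\mathbf M}(g/\ell_0)$ is positive and finite, and $\inf_{\mathbf M}(g-t\ell_0)=0$. By (3.1), $t\ell_0$ is a nontrivial multiplier.

(ii) Let $\mathbf X$ have the RNP, and take $0<2\epsilon<t\min\{\beta,\beta-\sigma,1-\beta\}$. By Proposition 2.3, there is $y^*$ with $\|y^*\|_*<\epsilon$ such that $g-t\ell_0-y^*$ attains its minimum $\mu$ on $\mathbf M$ at some $h$. Then $|\mu|\le\epsilon$. The pair
$$\ell=(y^*-tx^*,\ t\beta+\mu)$$
is a weak subgradient with $\ell(h)=f'(\bar x;h)$. It satisfies $\ell\ge t(\beta-\sigma)-2\epsilon>0$ on $\mathbf M$, and
$$0<t\beta+\mu<t-\epsilon\le\|y^*-tx^*\|_* .$$
So $\ell$ is a nontrivial multiplier.

If $\mathbf X$ fails the RNP, the triple of Theorem 4.2 satisfies $\inf_{\mathbf M}g\ge1/2$ and $\sigma_\Omega(-\psi;0)\le-1/2$, and it has no exact direction. □
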